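# Admissible Estimation, Poincaré Inequalities and Recurrence in Log-Concave Exponential Families

Claude

*Autonomous unpublished manuscript*

**Summary.** An observation is drawn from a natural exponential family on $\mathbb R^p$ with log-concave Lebesgue density, and the loss is the Kullback–Leibler divergence of the estimated law relative to the true one. We prove that an estimator of bounded risk is admissible if and only if it is generalized Bayes and an associated diffusion is recurrent. This extends Brown's theorem on normal means to every such family, with no invariance or smoothness assumptions. The main tool is a Poincaré inequality for the Fisher metric whose constant depends only on $p$. It follows that the Bayes rule for Jeffreys' prior is admissible exactly when Brownian motion in the Fisher metric is recurrent, and that both cases occur in every dimension $p\ge2$. A companion theorem, for a weighted quadratic loss and rules near the unbiased estimator, carries Johnstone's birth-death criterion from Poisson variables to a class of power series distributions.

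## § 1. Introduction

Suppose that $X$ has density
$$f_\theta(x)=e^{\theta\cdot x-\psi(\theta)}f(x),\qquad \theta\in\Theta=\{\psi<\infty\}\neq\emptyset ,$$
where $f$ is positive and log-concave on an open convex set $K\subset\mathbb R^p$ and vanishes elsewhere. This paper determines which estimators of $\theta$ with bounded risk are admissible.

Log-concave densities decay exponentially, so $\Theta$ is open and the mean map $\mu=\nabla\psi$ is a diffeomorphism from $\Theta$ onto $K$ (Brown, 1986, Ch. 3). Its inverse $\hat\theta(x)$ is the maximum likelihood estimator. An estimate $a\in\Theta$ incurs the loss
$$L(\theta,a)=\int f_a\log(f_a/f_\theta)=\psi(\theta)-\psi(a)-\mu(a)\cdot(\theta-a).\tag{1.1}$$
The risk of $\delta:K\to\Theta$ is $R(\theta,\delta)=E_\theta L(\theta,\delta(X))$. We call $\delta$ *admissible* if no estimator has risk at most $R(\cdot,\delta)$ everywhere and smaller somewhere. Up to a factor, (1.1) is squared error for a normal mean and Stein's loss for a covariance matrix.

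The class of models is large. It contains:

- gamma variables of known shape at least one;
- samples of size $n\ge d+2$ from a $d$-variate normal law with unknown mean and covariance;
- exponential tilts of the uniform law on any convex body.

It is closed under products, repeated sampling, truncation to convex sets and, by Prékopa's theorem, linear restrictions on $\theta$. It therefore contains centered Gaussian graphical models on arbitrary graphs with $d$ vertices, for $n\ge d+1$.

Brown (1971) discovered that a generalized Bayes estimator of a normal mean, if its risk is bounded, is admissible exactly when a certain diffusion is recurrent. Johnstone (1984, 1986) found the counterpart for Poisson means, with a birth-death chain in place of the diffusion. He suggested that part of the theory should extend to other power series distributions. Brown (1979b) argued heuristically that principles of this kind govern estimation quite generally.

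The general results known to us are one-sided or asymptotic. Berger (1980) gives methods for proving inadmissibility. Brown and Hwang (1982) and Eaton (1992) give sufficient conditions for admissibility, as do Maruyama and Strawderman (2021) for a normal mean with unknown scale. Komaki (2006) and Hartigan (2012) relate priors to potential theory as the sample size tends to infinity. Recent work on prediction concerns particular models: see Komaki (2026), Li and Komaki (2026), and Takanashi and McAlinn (2026).

Our starting point is the analytic method of Johnstone (1986, § 5), which combines Poincaré inequalities with smoothing at a variable bandwidth. There, detailed Poisson tail estimates make up for the lack of invariance. Here all the estimates come from one fact: after an affine change of variables, every log-concave density obeys the same upper and lower bounds.

**Outline of Results.** Let $F$ be a nonzero measure on the closure $\bar\Theta$ such that
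$$m(x)=f(x)\int e^{\theta\cdot x}F(d\theta)<\infty\qquad\text{for all }x\in K.$$
Write $E[\,\cdot\mid x]$ for expectation under the probability measure proportional to $e^{\theta\cdot x}F(d\theta)$. The *generalized Bayes* rule is
$$\delta_F(x)=E[\theta\mid x]=\nabla\log(m/f)(x).$$
It determines $F$ up to a constant factor. If $F(\partial\Theta)=0$, then $P=e^\psi F$ is the prior and $m$ is its marginal density. The following reduction is of a familiar kind (Brown, 1971; Berger and Srinivasan, 1978).

**1.1. Proposition.** *An admissible estimator with everywhere finite risk equals some $\delta_F$ almost everywhere.*

Let $\Sigma_x$ be the covariance matrix of the member of the family with mean $x$. Then $\Sigma_x^{-1}$ is the Fisher metric on $K$. With $\delta_F$ we associate the energy
$$\mathscr E(u)=\int_K \nabla u^{T}\,\Sigma_x\,\nabla u\; m(x)\,dx$$
and the symmetric diffusion with generator $m^{-1}\operatorname{div}(m\Sigma\nabla)$. Let $\mathscr U$ consist of the Lipschitz functions $u:K\to[0,1]$ of compact support which equal one on a fixed closed ball in $K$. The diffusion is recurrent if and only if
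$$\inf_{\mathscr U}\mathscr E(u)=0\tag{1.2}$$
(Fukushima et al., 2011, § 1.6). The choice of ball is immaterial.

When $F(\partial\Theta)=0$ there is also the chain of Eaton (1992). It moves from $\theta$ by drawing $X$ from $f_\theta$ and then sampling the posterior. Its Dirichlet form is
$$\mathscr D(g)=\int \operatorname{Var}(g\mid x)\,m(x)\,dx .$$
The chain is called recurrent if there are $g_n\in L^2(P)$ with $0\le g_n\le1$, $g_n\to1$ $P$-a.e. and $\mathscr D(g_n)\to0$.

**1.2. Theorem.** *Let $f$ be log-concave, and suppose that $\delta_F$ has bounded risk under (1.1). The following are equivalent:*

(i) *$\delta_F$ is admissible;*

(ii) *the diffusion is recurrent, that is, (1.2) holds;*

(iii) *$F(\partial\Theta)=0$ and Eaton's chain is recurrent.*

With Proposition 1.1, this characterizes admissibility among all estimators of bounded risk. The maximum likelihood estimator always has bounded risk (Lemma 6.1). So the theorem covers every minimax estimator and every improvement on $\hat\theta$. Some restriction is needed even for one normal mean (Brown, 1979a). We do not treat the divergence taken in the opposite order.

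The passage from (ii) to (iii) rests on the following inequality.

**1.3. Theorem.** *There is a constant $C_p$ such that for every log-concave $f$, every $\theta\in\Theta$ and every locally Lipschitz $u$ on $K$,*
$$\operatorname{Var}_\theta u(X)\le C_p\,E_\theta\big[\nabla u(X)^T\,\Sigma_X\,\nabla u(X)\big].\tag{1.3}$$

The weight $\Sigma_X$ does not depend on $\theta$, so (1.3) can be integrated against any prior. The inequality of Brascamp and Lieb (1976) shares this feature; see Kolesnikov and Milman (2016) for other weighted forms. Its weight, however, is $(-\nabla^2\log f)^{-1}$, which may be infinite and need not be comparable to $\Sigma_x$.

For Jeffreys' prior $(\det\nabla^2\psi)^{1/2}d\theta$, the criterion is purely geometric.

**1.4. Theorem.** *In every log-concave family, Jeffreys' prior has proper posteriors, and its Bayes rule has bounded risk under (1.1). This rule is admissible if and only if Brownian motion in the Fisher metric is recurrent. It is always admissible when $p=1$. For each $p\ge2$ there are log-concave families in which it is admissible and others in which it is not.*

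Thus dimension alone does not decide whether Stein's phenomenon occurs for this rule.

The method also applies on $\mathbb Z_+^p$. Let $X_1,\dots,X_p$ be independent, with $P_\theta(X_i=y)$ proportional to $c_i(y)\theta_i^y$ and all $c_i(y)>0$. The unbiased estimator of $\theta_i$ is $t_i(y)=c_i(y-1)/c_i(y)$, with $t_i(0)=0$. For $y\ge1$ put
$$\kappa_i(y)=t_i(y)-t_i(y-1),\qquad \sigma_i(y)^2=t_i(y)/\kappa_i(y),$$
and set $\kappa_i(0)=1$.

**Assumption S.** *For each $i$, $t_i$ is strictly increasing, $t_i(y+1)/t_i(y)$ is bounded for $y\ge1$, and $\sigma_i$ is Lipschitz.*

This holds for the Poisson laws, the negative binomial laws of index greater than one, and the laws with $c_i(y)=(y!)^{-\nu}$, $\nu>0$. The parameter $\theta_i$ ranges over $(0,R_i)$, where $R_i=\lim_y t_i(y)$. We use the loss
$$\sum_i\frac{(d_i-\theta_i)^2}{\theta_i\,\kappa_i(x_i)},\tag{1.4}$$
whose weights in general depend on the observation.

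**1.5. Theorem.** *Let Assumption S hold. Suppose that $d_i(x)=0$ when $x_i=0$, and that for some $M$,*
$$d_i(x)>0,\qquad\big|\log\{d_i(x)/t_i(x_i)\}\big|\le M/\sigma_i(x_i)\qquad\text{when }x_i\ge1.\tag{1.5}$$
*Then $d$ is admissible under (1.4) if and only if both of the following hold.*

(a) *For $x_i\ge1$, $d_i(x)=p_x/p_{x-e_i}$, where $p_x=\int\theta^xF(d\theta)$ and $F$ is a measure on the closure of the parameter space.*

(b) *The chain on $\mathbb Z_+^p$ with conductance $a_i(x)=d_i(x)\pi(x)/\kappa_i(x_i)$ between $x$ and $x-e_i$ is recurrent. Here $\pi(x)=p_x\prod_jc_j(x_j)$.*

For Poisson variables $\kappa_i\equiv1$, and the loss and chain are those of Johnstone (1986). We recover his equivalence in the case where the comparison rule in his Assumption A is $x$, without the Lipschitz and support conditions. His other comparison rules are not covered by (1.5).

Section 2 contains the local estimates. Necessity of recurrence is proved in § 3 and sufficiency in § 4. Section 5 treats the lattice, and § 6 gives applications.

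## § 2. Standardization and Bounded Risk

Positive constants $c,C$ may change from line to line. Outside § 5 they depend only on $p$ and on the risk bound under discussion, unless a subscript says otherwise. We write $A\asymp B$ for $cB\le A\le CB$. Put
$$\|y\|_x=(y^T\Sigma_x^{-1}y)^{1/2},\qquad\|\zeta\|_x^*=(\zeta^T\Sigma_x\zeta)^{1/2},\qquad v(x)=(\det\Sigma_x)^{-1/2}.$$
Let $\phi$ be the convex conjugate of $\psi$, so that $\nabla\phi=\hat\theta$ and $\nabla^2\phi(x)=\Sigma_x^{-1}$.

To *standardize at $x$* is to replace $f$ by $f_{\hat\theta(x)}$ and change coordinates affinely so that $x=0$, $\hat\theta(x)=0$ and $\Sigma_x=I$. The loss and the norms above are unaffected. After standardization $f$ is an isotropic log-concave density, $\psi\ge0$, and
$$f(y)\ge c\quad(|y|\le1/9),\qquad f(y)\le Ce^{-c|y|}\quad(y\in\mathbb R^p).\tag{2.1}$$

The lower bound and the bound $f\le C$ are in Lovász and Vempala (2007, Theorem 5.14). For the decay, integrate $f$ over the convex hull of $y$ and the ball of radius $1/9$. This gives $f(y)\le f(0)/2$ for $|y|\ge C$, and log-concavity along rays does the rest.

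By (2.1), $\psi$ has uniformly bounded third derivatives on a fixed ball about $0$. By the inverse function theorem, so does $\phi$. This is the self-concordance exploited by Bubeck and Eldan (2019). We may therefore fix $r=r(p)<1/(100\sqrt p)$ such that, in any coordinates,
$$\|x'-x\|_x\le2r\quad\Longrightarrow\quad x'\in K,\qquad \tfrac12\|\cdot\|_x\le\|\cdot\|_{x'}\le2\|\cdot\|_x .\tag{2.2}$$
Write $B_x=\{x':\|x'-x\|_x\le r\}$, and let "ave" denote a Lebesgue average.

Put $\omega(t)=\min(t,t^2)$. Then
$$L(\theta,a)\ge c\,\omega\big(\|\theta-a\|^*_{\mu(a)}\big),\qquad L(\theta,a)\ge c\,\omega\big(\|\mu(a)-\mu(\theta)\|_{\mu(\theta)}\big).\tag{2.3}$$
Indeed, $L(\theta,a)$ becomes $\psi(\theta)$ on standardizing at $\mu(a)$, and $\phi(\mu(a))$ on standardizing at $\mu(\theta)$. Both functions are convex, vanish to first order at $0$, and have Hessian comparable to $I$ on a fixed ball.

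**2.1. Lemma.** *Let the family be standardized.*

(a) *If $L(0,a)\le A$, then $|a|+|\mu(a)|\le C_A$ and $C_A^{-1}I\le\nabla^2\psi(a)\le C_AI$. Moreover $\psi\le C_A$ on the closed ball of radius $1/C_A$ about $a$.*

(b) *If $|a|\le A$ and $\psi\le A$ on the ball of radius $1/A$ about $a$, then $L(0,a)\le A^3$.*

*Proof.* (a) Apply the entropy inequality $E_aG\le L(0,a)+\log E_0e^G$ with $G$ a small multiple of $|X|$. It gives $E_a|X|\le C_A$. This bounds $\mu(a)$. By the lower bound in (2.1), applied to $f_a$, it also bounds the covariance $\nabla^2\psi(a)$.

Since $f\le C$, the differential entropy of $f_a$ is at least $-A-\log C$. It is at most that of a normal law with the same covariance. So $\det\nabla^2\psi(a)\ge1/C_A$, and the covariance is bounded below.

Now $f_a\ge1/C_A$ on a ball of radius $1/C_A$ about $\mu(a)$. The affine function $a\cdot y-\psi(a)=\log(f_a/f)(y)$ is thus at least $-C_A$ on this ball. At the center it equals $L(0,a)\le A$. Hence $|a|\le C_A$, and then $\psi(a)\le C_A$. The last assertion follows from $\psi(a+\zeta)=\psi(a)+\log E_ae^{\zeta\cdot X}$ and (2.1) for $f_a$.

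(b) Convexity and $\psi\ge0$ give $|\mu(a)|\le A^2$, and $L(0,a)\le a\cdot\mu(a)$. □

Bounded risk controls only averages of the loss. For generalized Bayes rules it also gives pointwise control.

**2.2. Proposition.** *If $\delta=\delta_F$ has bounded risk, then for all $x\in K$,*
$$E\big[\exp\{3r\|\theta-\hat\theta(x)\|_x^*\}\mid x\big]\le C,\tag{2.4}$$
$$L(\hat\theta(x),\delta(x))\le C.\tag{2.5}$$

*Proof.* Standardize at $x$. By (2.1) and the bound on $R(0,\delta)$,

$(*)$ every ball of radius $s$ within $\{|y|\le1/9\}$ contains a point $y$ with $L(0,\delta(y))\le Cs^{-p}$.

1°. Let $\Lambda(y)=\log E[e^{\theta\cdot y}\mid0]$. This is convex, with $\Lambda(0)=0$ and $\nabla\Lambda=\delta$. Apply $(*)$ to the balls of radius $r$ about the points $\pm e_i/10$. By Lemma 2.1, $|\delta(y)|\le C$ at each of the resulting $2p$ points, and so $\Lambda(y)\le y\cdot\delta(y)\le C$ there.

The convex hull of these points contains $\{|y|\le4r\}$, so $\Lambda\le C$ on that ball. Averaging $e^{\Lambda(y)}$ over the ball gives (2.4). Consequently $\Lambda$ and its derivatives of order at most three are bounded on $\{|y|\le2r\}$.

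2°. By $(*)$ and Lemma 2.1, there are a point $y_0$ with $|y_0|\le r$ and constants $\varepsilon_0,T_0$ such that $\psi\le T_0$ within distance $\varepsilon_0$ of $\delta(y_0)$. Fix a unit vector $n$ and put $h(y)=n\cdot\delta(y)$.

If $h(0)\le h(y_0)+\varepsilon_0/2$, then $a=\delta(y_0)+\varepsilon_0n$ satisfies $\psi(a)\le T_0$ and $n\cdot a\ge h(0)+\varepsilon_0/2$.

Otherwise, put $Z=n\cdot(\theta-\delta(0))$. By (2.4),
$$\varepsilon_0/2<|h(y_0)-h(0)|=\big|E[Ze^{\theta\cdot y_0-\Lambda(y_0)}\mid0]\big|\le C\,E[Z^2\mid0]^{1/2}.$$
So $n\cdot\nabla h(0)=E[Z^2\mid0]\ge c$. The first two derivatives of $h$ are bounded. Hence $h\ge h(0)$ on some ball of fixed radius inside $\{|y|\le r\}$. Apply $(*)$ and Lemma 2.1 to this ball. We obtain $y_1$ and constants $\varepsilon_1,T_1$ such that $a=\delta(y_1)+\varepsilon_1n$ satisfies $\psi(a)\le T_1$ and $n\cdot a\ge h(0)+\varepsilon_1$.

Thus there are constants $\varepsilon,T$ for which the support function of the closed convex set $\{\psi\le T\}$ is at least $n\cdot\delta(0)+\varepsilon$ in every direction $n$. This set therefore contains the ball of radius $\varepsilon$ about $\delta(0)$. Lemma 2.1(b) gives (2.5). □

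**2.3. Lemma.** *Let $\delta=\delta_F$ have bounded risk. Then $m(x')\asymp m(x)$ for $x'\in B_x$. For bounded $g$ and nonnegative $G$ on $\bar\Theta$,*
$$\big(E[g\mid x']-E[g\mid x]\big)^2\le C\operatorname{Var}(g\mid x)\qquad(x'\in B_x),\tag{2.6}$$
$$E\big[\|\theta-\delta(x)\|_x^*\,G\mid x\big]\le C\operatorname*{ave}_{x'\in B_x}E[G\mid x'].\tag{2.7}$$
*For nonnegative $J$ on $K$ and $0<t\le1$,*
$$\int m(x)\operatorname*{ave}_{x'\in B_x}J\big(x+t(x'-x)\big)\,dx\le C\int Jm.\tag{2.8}$$

*Proof.* Standardize at $x$. For $|y|\le r$ we have $m(y)/m(0)=e^{\Lambda(y)}f(y)/f(0)\asymp1$. The posterior at $y$ has density $e^{\theta\cdot y-\Lambda(y)}$ relative to the posterior at $0$. By (2.4) this density has bounded second moment, which gives (2.6). The bound $1+|\theta|\le C\operatorname{ave}_{|y|\le r}e^{\theta\cdot y}$ gives (2.7).

For (2.8), the point $z=x+t(x'-x)$ has density $Ct^{-p}v(x)1\{\|z-x\|_x\le tr\}$. By (2.2), $m(x)$ times this density is at most
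$$Ct^{-p}m(z)v(z)\,1\{\|z-x\|_z\le2tr\}.$$
Its integral over $x$ is at most $Cm(z)$. □

## § 3. Admissibility and the Energy Condition

We need the characterization of admissibility due to Stein (1955) and Le Cam (1955), in the following form. Fix $\theta_0\in\Theta$. For a finitely supported measure $Q$ on $\Theta$, write $m^Q$ for its marginal density and $\delta^Q$ for its posterior mean.

**3.1. Lemma.** *Let $\delta$ have everywhere finite risk.*

(a) *Some admissible estimator has risk everywhere at most that of $\delta$.*

(b) *If $\delta$ is admissible, there are finitely supported $Q_n$ with $Q_n\{\theta_0\}=1$ and*
$$\int\big[R(\theta,\delta)-R(\theta,\delta^{Q_n})\big]Q_n(d\theta)=\int L\big(\delta^{Q_n}(x),\delta(x)\big)\,m^{Q_n}(x)\,dx\longrightarrow0.\tag{3.1}$$

*Proof.* Parametrize estimates by $b=\mu(a)$. The loss is then $\phi(b)-\theta\cdot b+\psi(\theta)$. As a function of $b$ it is lower semicontinuous, strictly convex on $K$ and infinite off $K$, and it grows at least linearly.

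A sequence $b_n$ with bounded risk at $\theta_0$ is therefore bounded in $L^1(f_{\theta_0})$. By the theorem of Komlós (1967), the Cesàro means of a subsequence converge almost everywhere. By convexity and Fatou's lemma, the limit $b$ satisfies
$$R(\theta,b)\le\limsup_n R(\theta,b_n)\qquad\text{for all }\theta.\tag{3.2}$$

For (a), minimize the risk at $\theta_0$ among estimators at least as good as $\delta$. A minimizer exists by (3.2). It is unique almost everywhere by strict convexity, and so it is admissible.

For (b), choose finite sets $S_k\ni\theta_0$ increasing to a set over which the graph of $R(\cdot,\delta)$ is dense in the whole graph. Let $U_k$ be the set of vectors in $\mathbb R^{S_k}$ that majorize some risk function on $S_k$. This set is convex, and closed by (3.2).

Fix $\varepsilon>0$. Suppose $R(\cdot,\delta)-\varepsilon1_{\{\theta_0\}}$ belonged to every $U_k$. Risk functions are lower semicontinuous in $\theta$, so (3.2) would give an estimator strictly better than $\delta$. Hence this vector can be strictly separated from some $U_k$.

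The separating functional is a nonnegative measure $Q$. It charges $\theta_0$, because $R(\cdot,\delta)\in U_k$. The rule $\delta^Q$ has everywhere finite risk, so after normalizing $Q$ the left side of (3.1) is at most $\varepsilon$. The equality in (3.1) follows directly from (1.1). □

*Proof of Proposition 1.1.* Since $m^{Q_n}\ge f_{\theta_0}$, (3.1) and (2.3) show that $\delta^{Q_n}\to\delta$ almost everywhere along a subsequence. Fix $x_0\in K$, let $\Pi_n$ be the posterior of $Q_n$ at $x_0$, and put
$$\Lambda_n(x)=\log\int e^{\theta\cdot(x-x_0)}\Pi_n(d\theta).$$
Convexity gives $\Lambda_n(x)\le(x-x_0)\cdot\delta^{Q_n}(x)$. So the $\Lambda_n$ are bounded above at almost every point, and hence locally uniformly on $K$.

It follows that the $\Pi_n$ are tight, and that $(1+|\theta|)e^{\theta\cdot(x-x_0)}$ is uniformly integrable for each $x\in K$. If $\Pi$ is a weak limit point, then $\delta=\delta_F$ almost everywhere for $F=e^{-\theta\cdot x_0}\Pi$. □

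*Proof of Theorem 1.2, (i)⇒(ii).* Put $H_n=m^{Q_n}/m$. This function is smooth, with $H_n\ge f_{\theta_0}/m$, $\int H_nm<\infty$ and $\nabla\log H_n=\delta^{Q_n}-\delta_F$. By (2.5) and Lemma 2.1, the norms at $x$ and at $\mu(\delta_F(x))$ are comparable. So (3.1) and (2.3) give
$$\int H_n\,\omega\big(\|\nabla\log H_n\|_x^*\big)\,m\,dx\longrightarrow0.\tag{3.3}$$
Since $\omega$ grows only linearly, this does not bound $\mathscr E(\sqrt{H_n})$. We pass through differences instead.

1°. A positive $C^1$ function $H$ on $[0,1]$ satisfies
$$\big(\sqrt{H(1)}-\sqrt{H(0)}\big)^2\le4I,\qquad I=\int_0^1H\,\omega(|H'|/H).\tag{3.4}$$
To see this, let $A<B$ be the end values. The claim is clear if $I\ge B$. Otherwise, integrate $|H'|$ over a subinterval on which $H$ passes between $A$ and $B$ without leaving $[A,B]$. Since $t\le\omega(t)+\omega(t)^{1/2}$, we get $B-A\le I+\sqrt{BI}\le2\sqrt{BI}$. This implies (3.4).

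Define
$$\mathscr N(u)=\int m(x)\operatorname*{ave}_{x'\in B_x}\big(u(x')-u(x)\big)^2dx.$$
Apply (3.4) on the segment from $x$ to $x'$, and use (2.2), (2.8) and (3.3). This gives $\mathscr N(\sqrt{H_n})\to0$.

By (2.8) we also have $\mathscr N(u)\le C\int u^2m$. So we may multiply $\sqrt{H_n}$ by indicators of compact sets increasing to $K$, and obtain bounded, compactly supported $u_n$ with $\mathscr N(u_n)\to0$.

2°. Let $k(x,z)=v(z)\,(r/2-\|x-z\|_z)_+$, and put
$$\tilde u_n(x)=\int k(x,z)u_n(z)\,dz\Big/\int k(x,z)\,dz .$$
By (2.2), $k(x,\cdot)$ is supported in $B_x$, its integral is comparable to one, and $k+\|\nabla_xk\|_x^*\le Cv(x)$. Subtracting the constant $u_n(x)$ before differentiating, we find
$$\big(\|\nabla\tilde u_n(x)\|_x^*\big)^2\le C\operatorname*{ave}_{z\in B_x}\big(u_n(z)-u_n(x)\big)^2\qquad\text{for almost every }x.$$
Hence $\mathscr E(\tilde u_n)\to0$. Each $\tilde u_n$ is Lipschitz with compact support in $K$. Since $H_n\ge f_{\theta_0}/m$, there is $\beta>0$ such that $\tilde u_n\ge\beta$ on the ball defining $\mathscr U$, for all large $n$. The functions $\min(1,\tilde u_n/\beta)$ establish (1.2). □

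## § 4. Sufficiency of Recurrence

The argument has three parts. We prove the Poincaré inequality, use it to move test functions from the sample space to the parameter space, and then compare risks.

### 4.1. The Poincaré Inequality

*Proof of Theorem 1.3.* Standardize at $\mu(\theta)$. Fix a unit vector $e$, and put
$$w(t)=t^{p-1}f(te),\qquad W(t)=\int_t^\infty w .$$

1°. We first show that the mass beyond a point of the ray is controlled by the Fisher metric at that point:
$$W(t)\le C\,w(t)/\|e\|_{te}\qquad(t\ge r,\ te\in K).\tag{4.1}$$
Let $x=te$, and apply (2.1) to the member of the family with mean $x$. For $s\ge0$,
$$f_{\hat\theta(x)}(x\pm se)\le Cf_{\hat\theta(x)}(x)\,e^{-cs\|e\|_x}.$$
When these two inequalities are multiplied, the exponential tilt cancels:
$$f(x+se)f(x-se)\le Cf(x)^2e^{-2cs\|e\|_x}.$$
For $s\le t$, log-concavity and (2.1) give $f(x-se)\ge\min(f(0),f(x))\ge cf(x)$. Hence $f(x+se)\le Cf(x)e^{-cs\|e\|_x}$ in this range, and
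$$W(t)-W(2t)\le C\,w(t)/\|e\|_x .$$

The function $W$ is log-concave, being the tail integral of a log-concave function. By (2.1), $W(0)\le C$ and $W(0)-W(r)\ge c$. Therefore
$$\frac{W(2t)}{W(t)}\le\frac{W(t)}{W(0)}\le\frac{W(r)}{W(0)}\le1-c .$$
The last two displays prove (4.1).

2°. Suppose that $u$ vanishes on $\{|y|\le r\}$, and put $U(t)=u(te)$. Then $|U'(t)|\le\|\nabla u(te)\|^*_{te}\,\|e\|_{te}$ for almost every $(t,e)$. If $Te\in K$, integration by parts and (4.1) give
$$\int_0^TU^2w\le2\int_0^T|UU'|\,W\le C\int_0^T|U|\,\|\nabla u(te)\|_{te}^*\,w\,dt .$$
Apply the Cauchy–Schwarz inequality, let $T$ increase to the end of the ray, and integrate over $e$. The result is
$$\int u^2f\le C\int(\|\nabla u\|_x^*)^2f.\tag{4.2}$$

3°. For general $u$, subtract its average over $D=\{|y|\le2r\}$. On $D$ we have $f\asymp1$ and $\|\cdot\|_x^*\asymp|\cdot|$. The ordinary Poincaré inequality therefore bounds $\int_Du^2f$ by the right side of (1.3).

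Choose a fixed Lipschitz cutoff $\chi$ which is zero on $\{|y|\le r\}$ and one off $D$. Applying (4.2) to $\chi u$ gives the same bound for $\int_{K\setminus D}u^2f$. □

### 4.2. From the Diffusion to Eaton's Chain

*Proof of Theorem 1.2, (ii)⇒(iii).* Take $u_n\in\mathscr U$ with $\mathscr E(u_n)\to0$. The ordinary Poincaré inequality on compact convex subsets of $K$ shows that $u_n\to1$ locally in $L^2$. We may assume that the convergence holds almost everywhere.

For $\theta\in\Theta$, (1.3) reads
$$\int u_n^2e^{\theta\cdot x}f-e^{-\psi(\theta)}\Big(\int u_ne^{\theta\cdot x}f\Big)^2\le C\int(\|\nabla u_n\|_x^*)^2e^{\theta\cdot x}f .$$
As $\theta$ approaches a point of $\partial\Theta$, $\psi(\theta)\to\infty$ by Fatou's lemma. Since $u_n$ has compact support, the inequality holds at boundary points with the second term omitted. Integration against $F$ gives
$$\int_{\partial\Theta}\int u_n^2\,e^{\theta\cdot x}f\,dx\,F(d\theta)\le C\,\mathscr E(u_n)\longrightarrow0 .$$
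Hence $F(\partial\Theta)=0$.

Now put $g_n(\theta)=E_\theta u_n(X)$. Then $0\le g_n\le1$, $g_n\to1$, and $\int g_n\,dP=\int u_nm<\infty$. Since $\operatorname{Var}(g_n\mid x)\le E[(g_n-u_n(x))^2\mid x]$, Theorem 1.3 gives
$$\mathscr D(g_n)\le\int\operatorname{Var}_\theta(u_n)\,P(d\theta)\le C\,\mathscr E(u_n)\longrightarrow0.\qquad\square\tag{4.3}$$

### 4.3. Comparison of Risks

*Proof of Theorem 1.2, (iii)⇒(i).* Write $\delta=\delta_F$. By Lemma 3.1(a) there is an admissible $\delta'$ with $R(\cdot,\delta')\le R(\cdot,\delta)$. It suffices to show that $\delta'=\delta$ almost everywhere.

By Proposition 1.1, $\delta'$ is generalized Bayes, and its risk is bounded. So both rules satisfy (2.5). Put $\gamma=\mu(\delta')-\mu(\delta)$. Lemma 2.1 gives $\|\gamma(x)\|_x\le C$. By (1.1) and (2.3),
$$L(\theta,\delta)-L(\theta,\delta')=\gamma\cdot(\theta-\delta)-L(\delta,\delta')\le\gamma\cdot(\theta-\delta)-c\|\gamma\|_x^2.\tag{4.4}$$

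Let $g\in L^2(P)$ with $0\le g\le1$, and set
$$\bar g(x)=E[g\mid x],\qquad H(x)=E[g^2\mid x],\qquad I=\int\|\gamma\|_x^2\,Hm\,dx<\infty .$$
Integrate (4.4) against $f_\theta(x)\,dx\,g^2(\theta)P(d\theta)$. Both integrated risks are finite, and the left side has nonnegative integral. Hence
$$cI\le\int\gamma\cdot E[(\theta-\delta)g^2\mid x]\,m\,dx.$$
Because $E[\theta-\delta\mid x]=0$,
$$E[(\theta-\delta)g^2\mid x]=2\bar g\,E[(\theta-\delta)(g-\bar g)\mid x]+E[(\theta-\delta)(g-\bar g)^2\mid x].$$

By (2.4), the first term has norm at most $C\{H\operatorname{Var}(g\mid x)\}^{1/2}$. By (2.7) and (2.6), the second has norm at most
$$C\operatorname*{ave}_{x'\in B_x}E\big[(g-\bar g(x))^2\mid x'\big]\le C\operatorname{Var}(g\mid x)+C\operatorname*{ave}_{x'\in B_x}\operatorname{Var}(g\mid x').$$
Using (2.8) and the bound on $\gamma$, we obtain $I\le C\{I\mathscr D(g)\}^{1/2}+C\mathscr D(g)$. Thus $I\le C\mathscr D(g)$.

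Apply this to the functions $g_n$ supplied by (iii). The corresponding $H_n$ tend to one, so Fatou's lemma gives $\gamma=0$ almost everywhere. □

## § 5. Power Series Distributions and Birth-Death Chains

This section proves Theorem 1.5. Constants may now depend on the family and on $M$. Write $D_iu(x)=u(x)-u(x-e_i)$ and
$$\mathscr E(u)=\sum_i\sum_{x:x_i\ge1}a_i(x)\,(D_iu(x))^2.$$
Recurrence is equivalent to the existence of finitely supported $u_n$ with $0\le u_n\le1$, $u_n(0)=1$ and $\mathscr E(u_n)\to0$. Such functions tend to one pointwise. Note that $\sigma_i\ge1$ and $\sigma_i(1)=1$. Under (a), (1.5) gives $a_i(x)\asymp\sigma_i(x_i)^2\pi(x)$.

**1°. Reduction.** The risk of $d$ is finite, and stays bounded as any one $\theta_i$ tends to zero. A rule at least as good as $d$ must therefore have $i$th component zero on $\{x_i=0\}$.

For such rules put $\delta_i(x)=d_i(x+e_i)$. Apart from a term not involving the rule, the risk is
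$$\sum_iE_\theta\big[w_i(X)(\delta_i(X)-\theta_i)^2\big],\qquad w_i(x)=\frac1{t_i(x_i+1)\,\kappa_i(x_i+1)}.\tag{5.1}$$
If (5.1) is finite on the parameter space, it extends continuously to $\prod[0,R_i)$. So we may use priors on this larger set.

**2°. Necessity.** The proof of Lemma 3.1(b) applies to (5.1), with a diagonal argument in place of Komlós' theorem. If $d$ is admissible, it supplies finitely supported priors $Q_n$ with $Q_n\{\theta_0\}=1$ whose regrets tend to zero. Their Bayes rules converge pointwise to $\delta$.

These Bayes rules are ratios of successive moments of the posterior at $x=0$. So all those moments converge, and a weak limit point $F$ satisfies (a).

Let $H_n$ be the marginal of $Q_n$ divided by $\pi$. As in Johnstone (1986, (2.3)), the regret equals
$$\sum_i\sum_{x:x_i\ge1}a_i(x)\frac{(D_iH_n(x))^2}{H_n(x-e_i)}\ \ge\ \mathscr E(\sqrt{H_n}).$$
Also $\sum\pi H_n<\infty$ and $\inf_nH_n(0)>0$. Define
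$$\chi_N(x)=\Big(1-N^{-1}\sum_i\sum_{y=1}^{x_i}1/\sigma_i(y)\Big)_+ .$$
This has finite support, because $\sigma_i(y)\le Cy$. It satisfies
$$\mathscr E(\chi_N\sqrt{H_n})\le2\mathscr E(\sqrt{H_n})+CN^{-2}\sum\pi H_n .$$
Take $N$ large for each $n$, normalize at $0$ and truncate at one. This proves (b).

**3°. The Poincaré inequality.** Consider one coordinate $Y$, and let
$$\Gamma(y,z)=\operatorname{Cov}(1_{Y\ge y},1_{Y\ge z})\ge0\qquad(y,z\ge1).$$
The identity $t(y)P(Y=y)=\theta P(Y=y-1)$ gives
$$\sum_z\Gamma(y,z)\kappa(z)=\operatorname{Cov}(1_{Y\ge y},t(Y))=t(y)P(Y=y).$$
Hence, for finitely supported $u$,
$$\operatorname{Var}u(Y)=\sum_{y,z}\Gamma(y,z)Du(y)Du(z)\le\sum_{y,z}\Gamma(y,z)\frac{\kappa(z)}{\kappa(y)}Du(y)^2=E\big[\sigma(Y)^2Du(Y)^2;\,Y\ge1\big].$$
This is a discrete Brascamp–Lieb inequality; compare Chafaï and Joulin (2013). It extends to $p$ independent coordinates by subadditivity of the variance.

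Assume now (a) and (b). If $R_i<\infty$, then $c_i(y)R_i^y$ increases in $y$, so the normalizing sum diverges at $R_i$. The argument of § 4.2 therefore applies. It shows that $F$ is carried by $\prod[0,R_i)$, and so corresponds to a prior $P$ with marginal $\pi$. It also shows that the functions $g_n=E_\theta u_n$ are $P$-integrable, tend to one, and satisfy
$$\mathscr D(g_n)=\sum_x\pi(x)\operatorname{Var}(g_n\mid x)\le C\mathscr E(u_n)\longrightarrow0.\tag{5.2}$$

**4°. Comparison of nearby posteriors.** Let $\ell$ be a Lipschitz constant for all the $\sigma_i$, and let $\varepsilon=1/(4+4\ell)$. Fix $i$ and $x$, and put
$$s=\sigma_i(x_i+1),\qquad z=\theta_i/\delta_i(x),\qquad k^+=\lceil\varepsilon s\rceil+1,\qquad k^-=-\lfloor\varepsilon s\rfloor .$$
Then $x_i+2k^-\ge0$.

For $x_i+2k^-<y\le x_i+2k^+$, Assumption S gives $\sigma_i(y)\asymp s$. It also gives $\log\{t_i(y)/t_i(y-1)\}\le C/s^2$ when $y\ge2$. So throughout this window $t_i(y)/t_i(x_i+1)=e^{O(1/s)}$.

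Combine this with (1.5) and the identity $\pi(x')/\pi(x'-e_i)=d_i(x')/t_i(x_i')$. Multiplying $O(s)$ successive ratios, we get
$$\pi(x+ke_i)\asymp\pi(x),\qquad E[z^k\mid x]=\frac{p_{x+ke_i}}{p_x\,\delta_i(x)^k}\asymp1\qquad(2k^-\le k\le2k^+).\tag{5.3}$$

Bernoulli's inequality gives
$$w_i(\theta_i-\delta_i)^2\le Cs^2(z-1)^2\le C(1+z^{k^+}+z^{k^-}).$$
The posterior at $x+ke_i$ has density $z^k/E[z^k\mid x]$ relative to the posterior at $x$. Therefore, for $G\ge0$,
$$E\big[w_i(\theta_i-\delta_i)^2G\mid x\big]\le C\sum_{k\in\{0,k^+,k^-\}}E[G\mid x+ke_i].\tag{5.4}$$
By (5.3), these three densities have bounded second moments. So (2.6) holds with $x'=x+k^\pm e_i$. Finally, the maps $x\mapsto x+k^\pm e_i$ have bounded multiplicity, since $y\pm\varepsilon\sigma_i(y+1)$ has increments at least $3/4$.

**5°. Sufficiency.** Take $g=g_n$ and $Q=g^2P$. The reduced risk (5.1) of $\delta$ is $Q$-integrable, by (5.3) and (5.4) with $G=g^2$.

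Write $\bar g=E[g\mid x]$ and $H=E[g^2\mid x]$. Use $g^2-\bar g^2=(g-\bar g)(g+\bar g)$ and the Cauchy–Schwarz inequality. The regret of $\delta$ under $Q$ is then
$$\sum_{i,x}\pi w_i\frac{E[(\theta_i-\delta_i)g^2\mid x]^2}{H}\le4\sum_{i,x}\pi\,E\big[w_i(\theta_i-\delta_i)^2(g-\bar g(x))^2\mid x\big]\le C\mathscr D(g).$$
The last inequality follows from 4°.

If $\delta'$ is at least as good as $\delta$, its regret is no larger. The triangle inequality then gives
$$\sum_{i,x}\pi Hw_i(\delta_i-\delta_i')^2\le C\mathscr D(g).$$
Let $n\to\infty$. Since $H\to1$, (5.2) shows that $\delta'=\delta$. □

## § 6. Applications

We return to log-concave families on $\mathbb R^p$ and the loss (1.1). The first lemma is a converse to (2.5).

**6.1. Lemma.** *If $L(\hat\theta(x),\delta(x))\le A$ for all $x$, then $R(\theta,\delta)\le C_A$ for all $\theta$. In particular, $\hat\theta$ has bounded risk.*

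*Proof.* Standardize at $\mu(\theta)$. By (2.1) for $f_{\hat\theta(x)}$, we have $e^{\hat\theta(x)\cdot y}f(x+y)\ge cf(x)$ whenever $\|y\|_x\le1/9$. Since $f\le C$, this gives
$$\|\hat\theta(x)\|_x^*\le9\log(C/f(x)).$$
The right side has bounded second moment under $f$, by (2.1).

Now $\hat\theta=\nabla\phi$, so Theorem 1.3 bounds the variance of $\phi(X)$. As $\phi\le C$ on a set of probability at least $c$, it follows that $E_0\phi(X)\le C$. Finally, by Lemma 2.1,
$$L(0,\delta)=\phi(x)+\hat\theta\cdot(\mu(\delta)-x)+L(\hat\theta,\delta)\le\phi(x)+C_A\|\hat\theta\|_x^*+A.\qquad\square$$

*Proof of Theorem 1.4.* 1°. Standardize at $x$; Jeffreys' prior is invariant under this operation. The measure $F$ has density $j=e^{-\psi}(\det\nabla^2\psi)^{1/2}$. By (2.1), $\sup_yf_\theta(y)\asymp(\det\nabla^2\psi(\theta))^{-1/2}$. Hence, on $\Theta$,
$$j\asymp e^{-T},\qquad T(\theta)=\sup_y\{\theta\cdot y+\log f(y)\}.$$

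The function $T$ is convex. By (2.1), $T(\theta)\ge|\theta|/9-C$ everywhere, and $T\le C$ on a fixed ball $D\subset\Theta$ about $0$. So $\int j\asymp1$, and the posterior is proper. In the original coordinates this says that
$$m(x)\asymp v(x).\tag{6.1}$$

The same bounds give $E[\,|\theta|+|T(\theta)|\mid0]\le C$. The posterior dominates $\varepsilon$ times the uniform law on $D$, for a fixed $\varepsilon\le1/2$. Thus $\delta_F(0)=(1-\varepsilon)a$, where $a$ is the mean of the remaining part of the posterior. Jensen's inequality gives $|a|+T(a)\le C$.

By convexity, $T\le C$ on $\delta_F(0)+\varepsilon D$. For $\theta$ in the concentric ball of half the radius, we then have $e^{\theta\cdot y}f(y)\le Ce^{-c|y|}$, and so $\psi(\theta)\le C$. Lemmas 2.1(b) and 6.1 show that the risk is bounded.

2°. The measure $v(x)\,dx$ is the Riemannian volume of the Fisher metric. By (6.1), $\mathscr E$ is comparable to the Dirichlet form of Brownian motion in that metric. Theorem 1.2 now gives the criterion.

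When $p=1$, (2.2) shows that both ends of $K$ are at infinite distance. So $K$ is isometric to the line, and the rule is admissible.

When $p\ge3$, the normal location family is Euclidean and therefore transient. When $p=2$, take a normal sample of size at least three with unknown mean and variance. Its Fisher metric is that of a hyperbolic plane, which is transient.

3°. It remains to give a recurrent example in each dimension. Take
$$f(x)=\exp\{-N(x)^2/2\},\qquad N(x)=\sum|x_i|,\qquad x\in\mathbb R^p .$$

We first bound the gradient of $N$. The entropy of $f_{\hat\theta(x)}$ is at most $C-\log v(x)$, and hence at most $C-\log f_{\hat\theta(x)}(x)$. The linear terms cancel in this inequality, leaving $E_{\hat\theta(x)}N(X)^2\le N(x)^2+C$. Let $b$ be the vector of signs of $x$. Then, almost everywhere,
$$(\|\nabla N(x)\|_x^*)^2=\operatorname{Var}_{\hat\theta(x)}(b\cdot X)\le E_{\hat\theta(x)}N(X)^2-N(x)^2\le C.\tag{6.2}$$

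We next bound the volume. We have $\int\{f_{\hat\theta(x)}(x+y)f_{\hat\theta(x)}(x-y)\}^{1/2}dy\le1$ and $v(x)\le Cf_{\hat\theta(x)}(x)$. Therefore
$$v(x)\int\frac{\{f(x+y)f(x-y)\}^{1/2}}{f(x)}\,dy\le C.\tag{6.3}$$
Let $N=N(x)$ be large. By symmetry, suppose that $x\ge0$ and that $x_1$ is the largest coordinate. Consider those $y$ with
$$\Big|\sum y_i\Big|\le1,\qquad|y_i|\le\max\{x_i/(2p),\,1/N\}\quad(i\ge2).$$
For such $y$ we have $|y_1|\le x_1$ and $N(x\pm y)=N\pm\sum y_i+O(1/N)$. So the integrand in (6.3) is at least $c$, and
$$v(x)\le C\prod_{i\ge2}(x_i+1/N)^{-1}.$$

The shell $\{\rho\le N\le2\rho\}$ therefore has Riemannian volume at most $C\rho(\log\rho)^{p-1}$ for large $\rho$. By (6.1) and (6.2), the functions $u_\rho=\min\{1,(2-N/\rho)_+\}$ satisfy
$$\mathscr E(u_\rho)\le C\rho^{-1}(\log\rho)^{p-1}\longrightarrow0 .$$
Jeffreys' rule is thus admissible in this family, for every $p$. □

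**6.2. Corollary.** *Let $\delta_F$ have bounded risk.*

(a) *For $p=1$, it is admissible if and only if $\int dx/(\Sigma_xm(x))$ diverges at both ends of $K$.*

(b) *If it is admissible, then so is every generalized Bayes rule of bounded risk whose marginal is at most a constant multiple of $m$.*

(c) *If it is admissible, then for every bounded measurable $h$ the posterior mean $E[h\mid x]$ is an admissible estimator of $h(\theta)$ under squared error.*

*Proof.* Part (a) is the one-dimensional form of (1.2). Part (b) holds because $\mathscr E$ is monotone in $m$.

Part (c) follows from (iii) by the argument of Eaton (1992). Put $\bar h=E[h\mid x]$, and suppose that $\bar h+\gamma$ is at least as good as $\bar h$. In the notation of § 4.3,
$$\int\gamma^2Hm\le2\int\gamma\,E[(h-\bar h)(g^2-\bar g^2)\mid x]\,m\le C_h\Big(\mathscr D(g)\int\gamma^2Hm\Big)^{1/2}.$$
The left side is finite, since both risks are bounded. Taking $g=g_n$ and letting $n\to\infty$ gives $\gamma=0$ almost everywhere. □
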